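# Exact Joint Queue-Length Distribution for a Non-Preemptive Two-Level Priority Queue under Both Priority Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable M/M/$c$ queue with two classes and a common service rate is run on the same arrivals and the same sequence of service durations under each of the two non-preemptive priority orders. The joint stationary generating function of the resulting queue lengths is found explicitly, in terms of algebraic functions and one elliptic integral. This gives the distribution of the amount $D$ by which the queue of a class grows when it loses priority. The generating function of $D$ is algebraic if and only if the two arrival rates, both assumed positive, are equal. For large $n$, the probability that $D=n$ is determined up to constant factors, and six regimes occur.

*MSC classification:* Primary 90B22; secondary 60K25, 05A15.

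## 1. Introduction

This paper asks how much difference the priority order makes to the state of a queue at a given moment. Suppose that an operator has been favouring one class of clients. How much longer would the queue of that class now be, had the other class been favoured instead?

We consider $c$ servers and two independent Poisson streams with rates $\lambda_1,\lambda_2>0$. Services are exponential with a common rate $\mu$ and are never interrupted. Set
$$a=\frac{\lambda_1}{c\mu},\qquad b=\frac{\lambda_2}{c\mu},\qquad r=a+b<1,\qquad s=1+r,\qquad \nu=\frac ar .$$
A *discipline* is any rule for choosing a waiting client when a server becomes free. Disciplines are compared on the same input: they share the arrivals, and the $k$-th service to begin has the same duration under all of them. Durations are thus attached to positions in the order of service, and not to clients. The total queue length $N$ is then the same under every discipline.

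Let $X$ be the class-1 queue length when class 1 has priority, and let $Y$ be the class-2 queue length when class 2 has priority. The two orders produce the queue states $(X,Y+D)$ and $(X+D,Y)$, where
$$D\equiv N-X-Y .$$
Our object is the stationary distribution of $(X,Y,D)$.

Earlier work treats one order at a time. Cohen [7] found the probability generating function (PGF) for two levels. Zuk and Kirszenblat [14] extracted from it the joint probability mass function (PMF), which is that of $(Y+D,X)$. They went on to treat its asymptotics [15] and any number of levels [16]. The three tail regimes of the low-priority class also appear, for waiting times, in Abate and Whitt [1]. Comparisons across disciplines, such as the achievable region of Coffman and Mitrani [6], concern means. These results give the mean of $D$, but its distribution depends on the two orders jointly.

Viewing a priority queue as several queues that share one service process is standard; see Martin and Prabhakar [13]. There the arrival streams are nested, whereas those of $X$ and $Y$ are disjoint. The pair $(X,Y)$ is a queue with paired services, of the type solved by Blanc [4]. Its steps are the reverses of those of Kreweras [12], which also govern the model of Flatto and Hahn [11].

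Our method comes from this second literature. The reduction to a boundary value problem follows [4, 9], and the use of an invariant with decoupling functions follows Bernardi, Bousquet-Mélou and Raschel [3]. The splitting into symmetric and antisymmetric parts is taken from Bousquet-Mélou [5]. She proved that the time-dependent law of a Kreweras chain has an algebraic PGF only under diagonal symmetry, which is the closest precedent for Theorem 2 below. These are all two-dimensional results. To our knowledge, the three-dimensional chain $(X,Y,D)$ has not been solved before.

Theorem 1 gives its PGF, of which the distributions of [14] for the two orders are projections. Theorem 2 decides when the PGF is algebraic, and Theorem 3 describes the tail of $D$. The Appendix gives, for any number of classes, the probability that all disciplines produce the same queue state.

## 2. Coupled Priority Queues

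### 2.1. Range of the Disciplines

Fix an observation time, and start from the last moment at which $N=0$. Under any discipline, the class-1 queue rises at class-1 arrivals and falls by at most one at each service completion. By induction it is at least $X$. Likewise the class-2 queue is at least $Y$. Hence $D\ge0$, and the class-1 queue lies between $X$ and $X+D$.

Now favour class 1 at the first $k$ completions and class 2 afterwards. Raising $k$ by one alters a single choice, and the resulting discrepancy of at most one client cannot grow under the common rule that follows. The class-1 queue at the observation time therefore passes from $X+D$ to $X$ without skipping a value.

It follows that *the queue states that disciplines can produce are exactly $(X+k,\,Y+D-k)$ for $k=0,\dots,D$.*

### 2.2. Balance Equation

As in [14], we condition on all servers being busy. The unconditional distribution is the mixture of this one with a point mass at the origin, whose weight is the no-wait probability. All probabilities below are wait-conditional.

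Delete the periods with an idle server and take $c\mu=1$. Then $(X,Y,D)$ is a Markov chain in which $X$ and $Y$ increase at rates $a$ and $b$. Completions occur at rate 1, with the following effect:

- If $X,Y>0$, then both decrease by one and $D$ increases by one.
- If exactly one of $X,Y$ is positive, then it decreases by one.
- If $X=Y=0$, then $D$ becomes $\max(D-1,0)$.

The chain is irreducible. It is positive recurrent because $N$ is a stable M/M/1 queue, and its stationary PMF has $\pi(0,0,0)=1-r$. Let
$$F(x,y,z)\equiv \mathbb E\,x^Xy^Yz^D,\qquad q_n\equiv\pi(0,0,n),\qquad q(z)\equiv\sum_{n\ge0}q_nz^n .$$
Split $F=F_{++}+F_{+0}+F_{0+}+q$ according to which of $X,Y$ are positive. Stationarity reads
$$(s-ax-by)F=\frac{z}{xy}F_{++}+\frac{F_{+0}}x+\frac{F_{0+}}y+\frac qz-\kappa,\qquad \kappa\equiv\frac{(1-r)(1-z)}z .$$
Define $A$ and $B$ by
$$\kappa A(ax)=\frac{F(x,0,z)}{x-z}+\frac{q}{2z},\qquad \kappa B(by)=\frac{F(0,y,z)}{y-z}+\frac{q}{2z}. \tag{1}$$
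After multiplication by $xy$ and elimination of $F_{++}$, the balance equation becomes
$$[xy(s-ax-by)-z]\,F=\kappa(x-z)(y-z)[A(ax)+B(by)]-\kappa xy. \tag{2}$$
It remains to find $A$ and $B$. Since $F$ is analytic, it suffices to do so for small $z>0$.

## 3. Cubic Kernel

Put $u=ax$, $v=by$ and
$$\alpha=az,\quad \beta=bz,\quad t=abz,\quad \omega=\frac{z}{(1-z)(1-rz)},\quad J(u)=\frac tu+su-u^2 .$$
We abbreviate $J(\alpha)$ to $J_\alpha$, and similarly for other arguments.

The factor multiplying $F$ in (2) vanishes when $uv(s-u-v)=t$. Equivalently, for some $j$, the numbers $u,v$ are two of the three roots of
$$T(\xi)\equiv\xi^3-s\xi^2+j\xi-t=\xi\,[j-J(\xi)] . \tag{3}$$
For any such pair with $|u|\le a$, $|v|\le b$, $u\neq\alpha$ and $v\ne\beta$, equation (2) gives
$$A(u)+B(v)=\phi(u,v)\equiv\frac{uv}{(u-\alpha)(v-\beta)} . \tag{4}$$

The discriminant of (3) is
$$\Delta(j)=s^2j^2-4j^3+18stj-4s^3t-27t^2=4(j-e_1)(j-e_2)(e_3-j).$$
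The $e_i$ are the values $2s\xi-3\xi^2$ of $J$ at its critical points, which solve $\xi^2(s-2\xi)=t$. They are distinct unless $z=0$ or
$$z=z_*\equiv\frac{s^3}{27ab}.$$
For $0<z<z_*$ they are real, and we order them as $e_1<e_2<e_3$. As $z\to0$, we have $e_{1,2}\sim\mp2\sqrt{st}$. The third is $e_3=J(U)$, where
$$U^2(s-2U)=abz,\qquad U(0)=s/2 . \tag{5}$$
Let $W(j)=\sqrt{(j-e_1)(j-e_2)}$, with a cut along $[e_1,e_2]$ and $W\sim j$ at infinity.

### 3.1. Small Root

Choose $\epsilon>0$ small in terms of $a,b$, and then $z>0$ small in terms of $\epsilon$. For $|j|\ge\epsilon$, Rouché's theorem shows that (3) has exactly one root $u_0(j)$ in the disc $|\xi|<2t/\epsilon$.

For $|j|\le2\epsilon$, one root $u_2$ is close to $s$ and analytic in $j$. The other two are $O(\epsilon)$ and are given by
$$u_{0,1}=\frac{s-u_2}2\mp\frac{W(j)\sqrt{e_3-j}}{T'(u_2)} . \tag{6}$$
The two definitions of $u_0$ agree for $\epsilon\le j\le2\epsilon$, where both give the smallest root. They therefore agree on the common annulus.

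Thus $u_0$ is analytic off the cut, vanishes at infinity, and satisfies $|u_0|<\min(a,b)$. Its boundary values on the two sides of the cut are the two small roots. Since $J_\alpha\to b$ and $J_\beta\to a$ as $z\to0$, we have $u_0(J_\alpha)=\alpha$ and $u_0(J_\beta)=\beta$.

### 3.2. Poles

For a root $u$ of (3), with companion roots $v,w$, set
$$p(u)=\phi(u,v)+\phi(u,w),\qquad \tilde p(u)=\phi(v,u)+\phi(w,u).$$
These are rational in $u$, because $v+w=s-u$ and $vw=t/u$.

When no argument is shown, $A,B,p,\tilde p$ are evaluated at $u_0(j)$ and regarded as functions of $j$. They are continuous up to each side of the cut. Off the cut, $A$ and $p$ are analytic except for a simple pole at $J_\alpha$. The same holds for $B$ and $\tilde p$ at $J_\beta$.

At $j=J_\alpha$, the companions $v<w$ of $\alpha$ solve $\xi^2-(s-\alpha)\xi+b=0$. Hence $(v-\beta)(w-\beta)=\beta/\omega$, so that
$$\frac v{v-\beta}+\frac w{w-\beta}=2+\omega(s-\alpha-2\beta),\qquad \frac v{v-\beta}-\frac w{w-\beta}=\omega(w-v). \tag{7}$$
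The residue of $u_0/(u_0-\alpha)$ at $J_\alpha$ is $\alpha J'(\alpha)=-(v-\alpha)(w-\alpha)$. Define
$$m_\alpha(j)=\frac{(b-s\alpha+2\alpha^2)\,[2+\omega(s-\alpha-2\beta)]}{j-J_\alpha},\qquad R_\alpha=\sqrt{e_3-J_\alpha}\,,$$
and obtain $m_\beta$ and $R_\beta$ by exchanging $a$ and $b$. By (7), the principal part of $p$ at $J_\alpha$ is $-m_\alpha$.

For small $z$ we have $v<b$, because $\xi^2-s\xi+b$ is negative at $\xi=b$. So (4) applies near $(\alpha,v)$, and the residue of $A$ is $\alpha J'(\alpha)\,v/(v-\beta)$. We also have
$$(v-\alpha)(w-\alpha)(w-v)=\sqrt{\Delta(J_\alpha)}=2W(J_\alpha)R_\alpha .$$
Adding the two identities (7) now shows that the principal part of $A$ is
$$-\frac{m_\alpha}2-\frac{\omega W(J_\alpha)R_\alpha}{j-J_\alpha}. \tag{8}$$
The corresponding statements hold for $\tilde p$ and $B$ at $J_\beta$. If $a=b$, the two poles coincide and their contributions below are added.

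Finally, write $\phi_{ik}=\phi(u_i,u_k)$ for the three roots. The sum $M=\sum_{i\ne k}\phi_{ik}$ is symmetric in the roots, and so is rational in $j$. Its principal parts are those of $p+\tilde p$. As $j\to\infty$, both companions of $u_0$ tend to infinity, so that $p,\tilde p\to0$ and $M\to2$. Therefore
$$M=2-m_\alpha-m_\beta . \tag{9}$$

## 4. Joint Distribution

Subscripts $\pm$ denote boundary values on the cut from above and below. We label these values of the small root as $u_0$ and $u_1$, respectively. By (4),
$$A_++B_-=\phi_{01},\qquad A_-+B_+=\phi_{10}. \tag{10}$$

### 4.1. Symmetric Part

Let $S=A+B-p-\tilde p+M/2$. The definitions give
$$(p+\tilde p)_++(p+\tilde p)_-=M+\phi_{01}+\phi_{10}.$$
With (10), this shows that $S_++S_-=0$. Thus $S/W$ continues analytically across the cut. It is $O(|j-e_i|^{-1/2})$ at the endpoints, so these singularities are removable. It vanishes at infinity, and (8) and (9) give its principal parts. By Liouville's theorem,
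$$S(j)=-\omega W(j)\left[\frac{R_\alpha}{j-J_\alpha}+\frac{R_\beta}{j-J_\beta}\right]. \tag{11}$$
Equation (1) gives $S(\infty)=1-q/(\kappa z)$. Comparison with (11) yields
$$q(z)=(1-r)\left[1-z+\frac{z\,(R_\alpha+R_\beta)}{1-rz}\right]. \tag{12}$$

### 4.2. Antisymmetric Part

Let $\Lambda=A-B-(p-\tilde p)/3+(m_\alpha-m_\beta)/6$. From (10),
$$3(\Lambda_+-\Lambda_-)=(\phi_{01}-\phi_{10})+(\phi_{12}-\phi_{21})+(\phi_{20}-\phi_{02}).$$
The right side is the determinant with rows $\bigl(1,\frac{u_i}{u_i-\alpha},\frac{u_i}{u_i-\beta}\bigr)$. It equals
$$\frac{\alpha\beta(\alpha-\beta)(u_1-u_0)(u_2-u_0)(u_2-u_1)}{T(\alpha)T(\beta)}=\frac{(\alpha-\beta)\,i\sqrt{-\Delta(j)}}{(j-J_\alpha)(j-J_\beta)},$$
where the sign of the square root comes from (6). By the Sokhotski–Plemelj formula, $\Lambda$ has the same jump as $(\alpha-\beta)E$, where
$$E(j)\equiv\frac1{6\pi}\int_{e_1}^{e_2}\frac{\sqrt{-\Delta(\tau)}\;d\tau}{(\tau-j)(\tau-J_\alpha)(\tau-J_\beta)} .$$
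Both functions are bounded near the cut and vanish at infinity. Using (8) and Liouville's theorem again, we obtain
$$\Lambda(j)=(\alpha-\beta)E(j)-\omega\left[\frac{W(J_\alpha)R_\alpha}{j-J_\alpha}-\frac{W(J_\beta)R_\beta}{j-J_\beta}\right]. \tag{13}$$
Solving for $A$ and $B$ completes the proof of the following result.

**Theorem 1.** *Let $a,b>0$ and $a+b<1$. The wait-conditional PGF of $(X,Y,D)$ is given by (2), where, for small $z>0$ and at $u=u_0(j)$,*
$$A(u)=\frac{2p+\tilde p}3+\frac{m_\alpha+2m_\beta}6+\frac{S+\Lambda-1}2,$$
$$B(u)=\frac{p+2\tilde p}3+\frac{2m_\alpha+m_\beta}6+\frac{S-\Lambda-1}2 .$$
*Here $S$ and $\Lambda$ are given by (11) and (13). In particular, the formulas hold for all $u$ near zero, with $j=J(u)$. The function $F(0,0,z)$ is given by (12) and is algebraic.*

### 4.3. Recurrence

Since $U$ is a critical point of $J$, we have $de_3/dt=1/U$. By (5), the function $g=s/(2U)$ satisfies $g=1+4tg^3/s^3$. Lagrange inversion and one integration then give
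$$R_\alpha^2=\left(\frac s2-az\right)^2-b+\frac{2abz}s\sum_{n\ge0}\frac{4^n}{(n+1)(2n+1)}\binom{3n}n\left(\frac{abz}{s^3}\right)^n . \tag{14}$$
The coefficients $1,2,16,192,\dots$ in the sum are the Kreweras numbers [12].

Write $R_\alpha^2=\sum h_nz^n$ and $R_\alpha=\sum\rho_nz^n$. As in [14], the coefficients obey a quadratic recurrence:
$$\rho_0=\sqrt{h_0},\qquad 2\rho_0\rho_n=h_n-\sum_{k=1}^{n-1}\rho_k\rho_{n-k}\quad(n\ge1).$$
The same applies to $R_\beta$. Equation (12) then gives every $q_n$ without truncation of the state space.

## 5. Elliptic Integral

Setting $x=y=1$ in (2), we find
$$\mathbb E z^D=\kappa(1-z)[A(a)+B(b)]-\frac\kappa{1-z}.$$
The two values required follow from Theorem 1 by way of (4):
$$A(a)=\phi(a,u_0(J_a))-B(u_0(J_a)),\qquad B(b)=\phi(u_0(J_b),b)-A(u_0(J_b)).$$
Every term is algebraic in $z$, apart from those containing $E$. Collect the algebraic terms into $Z(z)$. Since $J_a-J_b=(a-b)(1-z)$, the result is
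$$\mathbb E z^D=Z(z)+\frac{(1-r)(a-b)^2(1-z)^3}{12\pi}\,I(z),\qquad I(z)\equiv\int_{e_1}^{e_2}\frac{\sqrt{-\Delta(\tau)}}{\Pi(\tau)}\,d\tau, \tag{15}$$
where $\Pi(\tau)=(\tau-J_a)(\tau-J_b)(\tau-J_\alpha)(\tau-J_\beta)$.

Suppose that $a\ne b$ and that $I$ is algebraic. Up to sign, $2I$ is the integral of $y\,d\tau/\Pi(\tau)$ over the cycle $\gamma$ lying above $[e_1,e_2]$ on the elliptic curve $y^2=-\Delta(\tau)$. The residues of this differential are algebraic in $z$.

Write a critical point of $J$ as $s/3+\varepsilon$. Direct substitution gives
$$ab(z_*-z)=s\varepsilon^2+2\varepsilon^3,\qquad J(s/3+\varepsilon)=\frac{s^2}3-\frac{3ab}s(z_*-z)+\frac{6\varepsilon^3}s . \tag{16}$$
Thus $e_3-e_2$ is asymptotic to a non-zero multiple of $(z_*-z)^{3/2}$.

Continue $I$ along the positive axis, once around $z_*$, and back. Make small detours around the finitely many points where the zeros of $\Pi$ collide with each other or with the $e_i$. Along this loop, $e_2$ and $e_3$ make three half-turns about each other.

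Let $\gamma'$ be the cycle above $[e_2,e_3]$. By the Picard–Lefschetz formula [2], a half-turn adds to any cycle the cycle $\gamma'$ times their intersection number, with a fixed sign convention. Hence $\gamma$ returns as $\gamma\pm3\gamma'$ in the homology of the compact curve.

Up to sign, $\gamma'$ is homologous to the cycle above $(-\infty,e_1]$. Integrals over homologous cycles differ only by residue terms. Therefore
$$\hat I(z)\equiv\int_{-\infty}^{e_1}\frac{\sqrt{\Delta(\tau)}}{\Pi(\tau)}\,d\tau$$
is algebraic as well.

Now let $z\to0^+$, and write $\asymp$ for a ratio bounded between positive constants. The zeros of $\Pi$ have positive limits, so $\Pi(\tau)\asymp(1+|\tau|)^4$ for $\tau\le0$. On the same range,
$$-\partial_z\Delta=ab(4s^3+54t-18s\tau)\asymp1+|\tau| .$$
Differentiation of $\hat I$ produces no endpoint term, and the term containing $\partial_z\Pi$ is bounded. Since $e_2-e_1\asymp\sqrt z$, it follows that
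$$-\frac{d\hat I}{dz}\asymp\int_{-1}^{e_1}\frac{d\tau}{\sqrt{(e_1-\tau)(e_2-\tau)}}\asymp\log\frac1z .$$
This contradicts the existence of a Puiseux expansion for $\hat I$, so $I$ is transcendental. When $a=b$, the term containing $E$ disappears from (13). We have proved the following.

**Theorem 2.** *Let $a,b>0$ and $a+b<1$. If $a=b$, then $F(x,y,z)$ is algebraic. If $a\neq b$, then even the marginal PGF $\mathbb E z^D$, given by (15), is transcendental.*

## 6. Tail Behaviour

Label the classes so that $a\ge b$, that is, $\nu\ge\frac12$.

### 6.1. Flow Bounds

Equating the flows between $D=n$ and $D=n+1$ gives
$$\Pr(D=n,\,X>0,\,Y>0)=q_{n+1}.$$
The set on the left is exited at rate 1. It is entered at rate at least $b$ from every state with $D=n$ and exactly one of $X,Y$ positive. Consequently,
$$q_n+q_{n+1}\le\Pr(D=n)\le q_n+(1+1/b)\,q_{n+1}. \tag{17}$$
The order of the tail is therefore determined by the algebraic function (12).

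### 6.2. Singularities

At $j=e_3$, the cubic (3) equals $(\xi-U)^2(\xi-t/U^2)$. This gives
$$R_\alpha=(U-az)\sqrt{1-b/U^2},\qquad R_\beta=(U-bz)\sqrt{1-a/U^2}. \tag{18}$$
The function $U$ is analytic and non-zero in the plane slit along $[z_*,\infty)$. It decreases from $s/2$ to $s/3$ on $[0,z_*]$. By (5), the radicands in (18) can vanish only at positive real $z$. Hence $q$ is analytic off $[\zeta,\infty)$, where $\zeta$ is its smallest positive singularity.

Put $\chi=(s-2\sqrt a)/b$. The first singularity of $R_\alpha+R_\beta$ is of one of three kinds.

**(i)** If $9a>s^2$, then $U$ reaches $\sqrt a$ at $z=\chi<z_*$, and
$$R_\beta\sim\sqrt{b(3\sqrt a-s)(\chi-z)} .$$
The term $R_\alpha$ is analytic there if $b<a$.

**(ii)** If $9a<s^2$, then both radicands remain positive on $[0,z_*]$. Also $az_*\ge bz_*>s/3$, so both $R_\alpha$ and $R_\beta$ are negative at $z_*$. Substitute (16) into $R_\alpha=-\sqrt{e_3-J_\alpha}$ and $R_\beta=-\sqrt{e_3-J_\beta}$. The two singular terms have the same sign. Thus $R_\alpha+R_\beta$ is a linear function, plus a non-zero multiple of $(z_*-z)^{3/2}$, plus $O((z_*-z)^2)$.

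**(iii)** If $9a=s^2$, then $\chi=z_*$ and $bz_*=s/3$. With $U=s/3+\varepsilon$, equations (16) and (18) give $R_\beta\sim\sqrt{6/s}\,\varepsilon^{3/2}$, which is of order $(z_*-z)^{3/4}$. If $b<a$, then $R_\alpha$ behaves as in (ii). If $b=a$, then $R_\alpha=R_\beta$.

It remains to examine $z=1/r$. There $\alpha=\nu$, $\beta=1-\nu$ and $J_\alpha=J_\beta$, and the corresponding cubic has roots $\nu,\,1-\nu,\,r$. The inequality of arithmetic and geometric means gives $1/r\le z_*$, with equality only when $\nu=r=\frac12$.

Since $U$ is the only positive local maximum of $J$, it lies between the two largest of these roots, and equals them if they coincide. If they are distinct, then $R_\alpha^2=R_\beta^2>0$. In that case both functions are analytic on $[0,1/r]$, and their signs can be read from (18). There are five cases.

- If $r>\nu$, then $U>\nu$ and $R_\alpha=R_\beta>0$. So $q$ has a simple pole at $1/r$.
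- If $r<\nu$ and $\nu>\frac12$, then $1-\nu<U<\nu$ and $R_\alpha=-R_\beta$. The pole cancels.
- If $r<\nu=\frac12$, then $U=\frac12$ and both radicands equal $1-2r>0$. So $R_\alpha$ and $R_\beta$ are analytic and vanish, and the pole cancels. Here $9a<s^2$ holds automatically.
- If $r=\nu>\frac12$, then $1/r=\chi$, case (i) applies, and $R_\alpha(1/r)=0$. So $q$ diverges like $(1-rz)^{-1/2}$.
- If $r=\nu=\frac12$, then $1/r=z_*$ and case (iii) applies. So $q$ diverges like $(1-rz)^{-1/4}$.

### 6.3. Results

We use the transfer theorem of Flajolet and Odlyzko [10]. Suppose that a function is analytic off $[\zeta,\infty)$ and equals a polynomial plus $(C+o(1))(1-z/\zeta)^\sigma$ as $z\to\zeta$, with $C\ne0$ and $\sigma\notin\{0,1,2,\dots\}$. Then its coefficients are asymptotic to $Cn^{-\sigma-1}\zeta^{-n}/\Gamma(-\sigma)$. Applying this to (12), and then using (17), proves the following.

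**Theorem 3.** *Let $a\ge b>0$ and $a+b<1$. There is a constant $C>0$, depending on $a,b$, such that*
$$q_n\sim C\,n^{-\eta}\zeta^{-n},\qquad \Pr(D=n)\asymp n^{-\eta}\zeta^{-n}\qquad(n\to\infty),$$
*where $\zeta$ and $\eta$ are as follows.*

| Region | $1/\zeta$ | $\eta$ |
|---|---|---|
| $r>\nu$ | $r$ | $0$ |
| $r=\nu>\frac12$ | $r$ | $1/2$ |
| $r=\nu=\frac12$ | $r$ | $3/4$ |
| $r<\nu$, $\ 9a>(1+r)^2$ | $b/(1+r-2\sqrt a)$ | $3/2$ |
| $r<\nu$, $\ 9a=(1+r)^2$ | $3b/(1+r)$ | $7/4$ |
| $r<\nu$, $\ 9a<(1+r)^2$ | $27ab/(1+r)^3$ | $5/2$ |

The exponents $0$, $1/2$ and $3/2$ are those of the low-priority marginal [14, 15], while the other three do not occur for it. In the last region, which includes light traffic at any fixed $\nu$, we have $z_*>\chi$. The tail of $D$ is then exponentially lighter than that of the low-priority queue $Y+D$. All six regions meet at $r=\nu=\frac12$.

## 7. Consistency Tests

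The following checks are not needed for the proofs. Write $r_1=a$ and $r_2=b$, and set
$$d_k=\sqrt{s^2-4r_k},\qquad \theta_k=(s-d_k)/2 .$$

### 7.1. Aggregation Test

Let $f(n,m)=\Pr(Y+D=n,\,X=m)$ be the PMF of [14], and let $\tilde f$ be its counterpart for the opposite order. Cohen's PGF gives
$$f(2,0)=(1-r)(r^2-r\theta_1-b\theta_1/d_1).$$
Listing the six states with $N=2$ shows that
$$q_2=f(2,0)+\tilde f(2,0)+\pi(1,1,0)-(1-r)r^2 .$$
The balance equation at $(1,1,0)$, with the axis probabilities from the Appendix, gives $s\,\pi(1,1,0)=(1-r)(a\theta_2+b\theta_1)$. Hence
$$\frac{q_2}{1-r}=\frac{r(d_1+d_2)}2+\frac{2ab/s-bs}{d_1}+\frac{2ab/s-as}{d_2},$$
in agreement with (12) and (14).

### 7.2. Elliptic Test

By (1), the coefficient of $1/j$ in $A-B$ at infinity is
$$[(a-b)q/z-bF_x+aF_y]/\kappa,$$
with the derivatives taken at $x=y=0$. Up to order $z^2$, this involves only states with $N\le2$. For $a=0.3$ and $b=0.1$, their probabilities give
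$$0.2+0.20832\,z+0.20963\,z^2+\cdots .$$
Theorem 1 gives the same figures, with the elliptic integral contributing $-0.13067\,z^2$.

## 8. Conclusions

For two classes with a common exponential service rate, the queues under the two priority orders have been solved jointly. The solution gives the stationary law of the set of queue states that scheduling can produce from a given input. For $\Pr(D=n)$ we have determined the order of the tail, but not a limiting constant. That constant remains to be found, as does the joint law for three or more classes.

## Appendix. Multi-Level Coincidence Probability

Consider $K\ge2$ classes with a common service rate and traffic intensities $r_k>0$ summing to $r<1$. Define $\theta_k$ as in Section 7. Let $X_k$ be the class-$k$ queue length when that class has top priority, and set $D=N-\sum_kX_k$.

As in Section 2.1, every discipline produces a vector that dominates $(X_1,\dots,X_K)$ and sums to $N$, and each $X_k$ is attained by some discipline. Hence all disciplines produce the same state if and only if $D=0$.

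A completion at which $\ell\ge1$ of the $X_k$ are positive raises $D$ by $\ell-1$. Moreover, $D$ can fall only when all the $X_k$ vanish. Let $\pi_m$ be the probability that $D=0$, that $X_k=m$, and that the other coordinates vanish. Then
$$s\pi_m=r_k\pi_{m-1}+\pi_{m+1}\quad(m\ge1),\qquad \pi_0=1-r .$$
The larger characteristic root exceeds one, so summability forces $\pi_m=(1-r)\theta_k^m$. This is the exclusively-high distribution of [14].

The remaining states with $D=0$ have at least two positive coordinates. That set is exited at rate 1, and is entered only by arrivals from the states just considered. Its probability is therefore $(1-r)\sum_k(r-r_k)\theta_k/(1-\theta_k)$. Adding the contributions and using $s\theta_k=\theta_k^2+r_k$, we obtain the wait-conditional probability that all disciplines agree:
$$\Pr(D=0)=(1-r)\left[1+r+\sum_{k=1}^K\frac{\theta_k^2}{1-\theta_k}\right].$$
Only flow balance is used here. The boundary value methods for queues [4, 8, 9] are needed for the distribution beyond $D=0$.
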